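# Two sharp thresholds for leave-one-out prediction intervals in linear models with general random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which feature distributions the leave-one-out prediction interval around least squares has asymptotic coverage $1-\alpha$, conditionally on the training sample, when $p/n\to\kappa\in(0,1)$. We consider correctly specified linear models with i.i.d. observations, errors with bounded conditional variance and density, and features that give no mass to hyperplanes. There are two thresholds. First, the interval is valid at every level as soon as the scaled estimation error at a new point is at most $\exp(o_P(\sqrt n))$. Stability need not be assumed. Second, without any condition on the estimation error, it is valid if $\kappa<\alpha$ and the errors are homoskedastic Gaussian. For general errors this holds if $\kappa<\alpha/2$, and for the symmetrized interval if $\kappa<\alpha$. One example shows that the order $\sqrt n$ and the boundary $\kappa=\alpha$ are both sharp. For all $\kappa>\alpha$ and $\lambda>0$, there is a mixture of two Gaussian designs under which the estimation error is at most $e^{\lambda\sqrt n}$ with probability tending to one, yet conditional coverage falls to about $1-\kappa$ with non-vanishing probability. The example also defeats the jackknife+, and no estimator of the required error quantile is uniformly valid in it.

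## 1. Introduction

### 1.1. Overview

A prediction interval is usually computed from one training sample and then used many times, so its coverage conditional on that sample is what matters. Leeb and Steinberger (2020) and Steinberger and Leeb (2023) show that intervals based on leave-one-out residuals have approximately the nominal conditional coverage if the predictor is stable and its estimation error is bounded in probability. For least squares with $p/n\to\kappa\in(0,1)$, they verify both properties for features of the form $l\Sigma^{1/2}w$. Here $w$ has i.i.d. coordinates with four moments, and the independent scalar $l$ is bounded away from zero.

We determine how far these conditions on the features can be relaxed in the linear model (D1) below. The contribution has three parts.

1. Least squares is automatically stable, in a scale-free sense, unless its estimation error is exponentially large in $\sqrt n$. Consequently, bounded estimation error can be relaxed to $\exp(o_P(\sqrt n))$ (Theorems 1 and 2). This covers, for instance, polynomial features of degree $o(\sqrt n/\log n)$ in log-concave covariates.
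2. If $\kappa<\alpha$, no condition on the estimation error is needed, provided that the errors are homoskedastic Gaussian or the interval is symmetrized (Theorem 3).
3. If $\kappa>\alpha$ and estimation errors of size $e^{\lambda\sqrt n}$ are allowed, the interval can fail, however small $\lambda>0$ is. So does every other equal-tailed or symmetric interval of constant width around least squares (Theorem 4).

Thus, with Gaussian errors, a 95% leave-one-out interval is asymptotically valid for all non-degenerate designs if $\kappa<0.05$, and it is not if $\kappa>0.05$.

Section 2 gives finite-sample bounds, and Section 3 gives the asymptotic results and the example. Section 4 discusses related work and what remains open. Proofs are in the appendix.

### 1.2. Leave-one-out prediction intervals

Let $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\ge0$, be i.i.d., and let $T_n=(z_i)_{i=1}^n$. Write $\hat\beta$ for the least squares estimator and $\hat\beta^{[i]}$ for its version without observation $i$. The leave-one-out residuals are $\hat u_i=y_i-x_i'\hat\beta^{[i]}$. Put $\hat q_a=\hat u_{(\lceil na\rceil)}$, and let $\hat r_a$ be the $\lceil na\rceil$-th smallest of the $|\hat u_i|$. For $\alpha\in(0,1)$, the leave-one-out interval and its symmetrized version are
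$$
PI_\alpha=x_0'\hat\beta+(\hat q_{\alpha/2},\hat q_{1-\alpha/2}],\qquad
PI^\circ_\alpha=x_0'\hat\beta+[-\hat r_{1-\alpha},\hat r_{1-\alpha}].
$$
We also consider the jackknife+ interval $PI_\alpha^+$ of Barber et al. (2021). It runs from the $\lfloor\alpha(n+1)\rfloor$-th smallest of the $x_0'\hat\beta^{[i]}-|\hat u_i|$ to the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the $x_0'\hat\beta^{[i]}+|\hat u_i|$.

### 1.3. Conditional coverage probability

Write $\operatorname{cov}(PI)=P(y_0\in PI\mid T_n)$, and set
$$
\hat F_n(t)=\frac1n\sum_{i=1}^n1\{\hat u_i\le t\},\qquad
\tilde F_n(t)=P(y_0-x_0'\hat\beta\le t\mid T_n).
$$
We have $\hat F_n(\hat q_a-)\le a\le\hat F_n(\hat q_a)$. If $\tilde F_n$ is continuous, it follows that
$$
\sup_\alpha|\operatorname{cov}(PI_\alpha)-(1-\alpha)|\le2\|\hat F_n-\tilde F_n\|_\infty,\tag{1}
$$
and likewise for $PI_\alpha^\circ$. This reduction is due to Steinberger and Leeb.

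## 2. Finite samples

### 2.1. The class of distributions

Fix $B\ge1$ throughout.

**(D1)** There are $\beta\in\mathbb R^p$ and $\sigma>0$ such that $u_0=y_0-x_0'\beta$ and $x_0$ satisfy the following.

- Given $x_0$, the error $u_0$ has mean zero, variance at most $\sigma^2$, and a Lebesgue density bounded by $B/\sigma$.
- The design is non-degenerate: $P(\theta'x_0=0)=0$ for all $\theta\ne0$.

The features need not have any moments, and the error may depend on them. We say that the errors are *Gaussian* if $u_0\sim N(0,\sigma^2)$ is independent of $x_0$. Under (D1), $\tilde F_n$ is $B/\sigma$-Lipschitz.

### 2.2. Automatic stability

For $m\ge p$, let
$$
A_m=\sum_{i=1}^mx_ix_i',\qquad v_m=1+x_0'A_m^{-1}x_0 .
$$
For homoskedastic errors, $\sigma^2v_m$ is the variance of the prediction error given the features. Adding observation $m$ changes the prediction by an amount with variance $\sigma^2(v_{m-1}-v_m)$. Hence
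$$
\rho_m=E\left[1-\frac{v_m}{v_{m-1}}\right]
$$
measures instability relative to the size of the prediction error itself.

**Proposition 1.** *For every non-degenerate design, every $N\ge p+1$ and every $\Lambda\ge0$,*
$$
\rho_N\le P(\log v_N>\Lambda)+\frac{(\Lambda+1)\sqrt{2p}}{N-p}+\frac{38N}{(N-p)^2}.
$$

The idea is as follows. Observations whose leverage is bounded away from one have bounded total influence on $\log v_N$. Instability must therefore come from observations of high leverage. If $p/N$ stays below one, random sampling produces fluctuations of order $\sqrt N$ in the supply of such observations. If each of them mattered, $\log v_N$ would have to range over an interval of length of order $\sqrt N$.

### 2.3. The distribution of the prediction error

**Theorem 1.** *Assume (D1) and $p\le n-2$. There is a constant $C_B$, depending only on $B$, such that for every $L\ge2$,*
$$
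E\|\hat F_n-\tilde F_n\|_\infty\le C_B\left(P\big(|x_0'(\hat\beta-\beta)|>L\sigma\big)+\frac{\sqrt n\,\log L}{n-p}\right)^{1/9}.
$$

The bound for general predictors in Leeb and Steinberger (2020, Theorem 1) involves the product of $L$ and a stability coefficient. Here no stability coefficient appears, and $L$ enters only through its logarithm. We have not tried to optimize the exponent $1/9$.

## 3. Asymptotics: prediction with many variables

In this section, $p=p_n$ satisfies $p/n\to\kappa\in(0,1)$. The distribution $P=P_n$, including $\beta$ and $\sigma$, may vary arbitrarily with $n$, subject to (D1) with fixed $B$. Convergence along all such sequences is the same as uniform convergence over the class.

### 3.1. Validity at every level

The following small-ball condition is one way to control the estimation error.

**(D2)** The features have finite second moments. There are $\varepsilon<1-\kappa$ and $t_n\in(0,1]$ with $\log(1/t_n)=o(\sqrt n)$ such that, for all $\theta\neq0$,
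$$
P\Big(|\theta'x_0|\le t_n\big(E(\theta'x_0)^2\big)^{1/2}\Big)\le\varepsilon .
$$

**Theorem 2.** *Assume (D1) and*
$$
\log\big(1+|x_0'(\hat\beta-\beta)|/\sigma\big)=o_P(\sqrt n).\tag{2}
$$
*Then $E\|\hat F_n-\tilde F_n\|_\infty\to0$. In particular,*
$$
E\sup_\alpha|\operatorname{cov}(PI_\alpha)-(1-\alpha)|\to0,
$$
*and likewise for $PI_\alpha^\circ$. Under (D1), condition (D2) implies (2).*

**Example.** Let the coordinates of $x_0$ be linearly independent polynomials of degree at most $d$ in a random vector $\xi$ that has a log-concave density, in any dimension. By Carbery and Wright (2001, Theorem 8), there is an absolute constant $C\ge1$ such that
$$
P\big(|f(\xi)|\le t\,(Ef(\xi)^2)^{1/2}\big)\le Cd\,t^{1/d}
$$
for every non-zero polynomial $f$ of degree at most $d$. The design is therefore non-degenerate. If $d\log d=o(\sqrt n)$, then (D2) holds with $t_n=(\varepsilon/(Cd))^d$.

### 3.2. Validity for every non-degenerate design

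**Theorem 3.** *Assume (D1) only, and fix $\alpha\in(0,1)$. The following limits hold in probability.*

1. *If $\kappa<\alpha$, then $\operatorname{cov}(PI^\circ_\alpha)\to1-\alpha$.*
2. *If $\kappa<\alpha/2$, then $\operatorname{cov}(PI_\alpha)\to1-\alpha$.*
3. *If $\kappa<\alpha$ and the errors are Gaussian, then $\tilde F_n(\hat q_{\alpha/2})\to\alpha/2$ and $\tilde F_n(\hat q_{1-\alpha/2})\to1-\alpha/2$. Hence $\operatorname{cov}(PI_\alpha)\to1-\alpha$.*

The intervals are nested in $\alpha$. For all $\kappa$ and $\alpha$, we therefore obtain
$$
\operatorname{cov}(PI^\circ_\alpha)\ge1-\max(\alpha,\kappa)-o_P(1).\tag{3}
$$
With Gaussian errors, the same holds for $PI_\alpha$.

### 3.3. Both thresholds are sharp

**(D3)** Fix $\lambda>0$, and put $w=\lfloor\lambda\sqrt n/2\rfloor$ and $\kappa_n=p/n$. Let $D=\operatorname{diag}(d_1,\dots,d_p)$ with $d_j=2^{-w-\min(j,w)}$. The errors are Gaussian with $\sigma=1$, and
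$$
x_0\sim\kappa_nN(0,I_p)+(1-\kappa_n)N(0,D^2).
$$

These distributions satisfy (D1), and $\beta$ is their only unknown parameter.

**Theorem 4.** *Let $0<\alpha<\kappa<1$ and $\lambda>0$, and assume (D3).*

1. *For every choice of $\beta$, $\;P(|x_0'(\hat\beta-\beta)|>e^{\lambda\sqrt n})\to0$.*
2. *For every choice of $\beta$, every $\varepsilon>0$ and each $PI\in\{PI_\alpha,PI_\alpha^\circ,PI_\alpha^+\}$,*
$$
\liminf_{n\to\infty}P\big(\operatorname{cov}(PI)\le1-\kappa+\varepsilon\big)>0 .
$$
3. *With the infimum taken over all measurable functions $U$ of $T_n$,*
$$
\liminf_{n\to\infty}\ \inf_U\ \sup_{\beta\in\mathbb R^p}E_\beta\big|\tilde F_n(U)-(1-\alpha/2)\big|>0 .
$$

Parts 1 and 2 show that $o_P(\sqrt n)$ in (2) cannot be replaced by any positive multiple of $\sqrt n$. They also show that neither the boundary $\kappa=\alpha$ nor the constant in (3) can be improved.

Part 3 rules out uniformly valid equal-tailed intervals of the form $x_0'\hat\beta+(U_1(T_n),U_2(T_n)]$, even if the laws of the features and errors are known. Since $\tilde F_n$ is symmetric under (D3), it also rules out intervals $x_0'\hat\beta\pm U(T_n)$. Apart from the boundary case $\kappa=\alpha$, the leave-one-out method thus works for all non-degenerate designs with Gaussian errors exactly when any method of these forms does.

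In the example, observations from the first component leave of order $\sqrt n$ directions undetermined with positive probability. The second component determines those directions, with geometrically decreasing precision. A bounded number of them then dominates $\hat\beta-\beta$, so that $\|\hat\beta-\beta\|$ stays random given everything observable. The geometric decay extends over $w\asymp\sqrt n$ coordinates, which is just enough to survive the fluctuations in the component counts.

### 3.4. Variable width

The restriction to constant width in Theorem 4(3) is essential. Let $\hat e$ be the $\lceil n(1-\alpha)\rceil$-th smallest absolute *ordinary* residual $|y_i-x_i'\hat\beta|$.

**Proposition 2.** *Assume (D1) and $\kappa<1-\alpha$. Then the conditional coverage of*
$$
x_0'\hat\beta\pm(1+x_0'A_n^{-1}x_0)\,\hat e
$$
*converges to $1-\alpha$ in probability.*

## 4. Remarks

### 4.1. Related methods and results

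*Leave-one-out intervals.* The closest results are those of Steinberger and Leeb (2016, 2023), described above. Patil, Rinaldo and Tibshirani (2022) estimate the prediction error distribution of ridge regression when the features are linear images of vectors with independent entries. Amann, Leeb and Steinberger (2023) allow general distributions, but assume stability and a stochastically bounded prediction error. They show that boundedness is needed for intervals of bounded expected length. This does not conflict with Theorem 2, which concerns coverage only.

*Jackknife+.* Liang and Barber (2023) obtain conditional coverage from stability. Barber et al. (2021) and Bian and Barber (2023) prove failures of the jackknife and the jackknife+ for specially constructed algorithms. They also report simulations for least squares with $p\approx n$. Theorem 4 concerns least squares itself, in a correctly specified model, at any ratio $\kappa\in(\alpha,1)$.

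*Conformal prediction.* The interval in Proposition 2 is a simplified full conformal interval; see Burnaev and Vovk (2014) and Amann (2025) for such intervals and shortcuts. We include it to delimit the lower bound.

*Techniques.* Non-degeneracy and the leverage identity (A.3) are used as in Mourtada (2022). The proof of Proposition 1 is modeled on the Margulis–Russo formula (Russo, 1981), with centered leverages in the role of the score. Lemma A.1 adapts the second-moment argument of Devroye and Wagner (1979) and Bousquet and Elisseeff (2002) to a random threshold. The determinant argument in Section A.4 goes back at least to Lai and Wei (1982). The geometric spectrum in (D3) was suggested by the poor behavior of interpolators under fast eigenvalue decay (Mallinar et al., 2022).

### 4.2. Extensions and limitations

Theorem 4(2) for $PI_\alpha$ extends to the James–Stein-type predictors of Leeb and Steinberger (2020, Theorem 3), for every tuning parameter, if $\|\beta\|$ grows fast enough with $n$. Indeed, for fixed $n$, features and errors, the James–Stein correction tends to zero as $\|\beta\|\to\infty$. This holds in the full sample and in every leave-one-out sample, so the conditional coverage tends to that of least squares. The condition on the features in that theorem therefore cannot be dropped.

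Our positive results do not contain that theorem, since they cover neither misspecified regression functions, nor shrinkage, nor designs that charge hyperplanes. We also leave open the case $\kappa=\alpha$, and the behavior of $PI_\alpha$ for non-Gaussian errors when $\alpha/2\le\kappa<\alpha$ and (2) fails.

## Appendix: Proofs

### A.1. Preliminaries

By rescaling, take $\sigma=1$. For an index set $K$ with $|K|\ge p$, the matrix $A_K=\sum_{i\in K}x_ix_i'$ is almost surely invertible. Let $\hat\beta_K$ be the corresponding least squares estimator, and put
$$
v_K(x)=1+x'A_K^{-1}x,\qquad R_k^K=y_k-x_k'\hat\beta_K\quad(k\notin K).
$$
Then $R_k^K=\langle a_k^K,u\rangle$, where $u$ is the vector of errors and $a_k^K$ depends only on the features. For $J\subseteq K$ and $k,l\notin K$, direct multiplication gives $\langle a_k^J,a_l^K\rangle=1\{k=l\}+x_k'A_K^{-1}x_l$. In particular,
$$
\|a_k^K\|^2=\langle a_k^J,a_k^K\rangle=v_K(x_k),\qquad
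\|a_k^J-a_k^K\|^2=v_J(x_k)-v_K(x_k).\tag{A.1}
$$
The Sherman–Morrison formula gives
$$
\frac1{v_K(x_l)}=1-x_l'A_{K\cup\{l\}}^{-1}x_l,\qquad
v_{K\cup\{l\}}(x)=v_K(x)-\frac{(x'A_K^{-1}x_l)^2}{v_K(x_l)}.\tag{A.2}
$$
Leverages are exchangeable and sum to $p$, so
$$
E[1/v_m]=1-p/(m+1).\tag{A.3}
$$

If independent random variables have densities bounded by $B$, then any linear combination of them with a unit coefficient vector has density bounded by $\sqrt2B$ (Rudelson and Vershynin, 2015, Theorem 1.2, based on results of Rogozin and Ball). Hence, for $a\ne0$ depending only on the features, and conditionally on the features,
$$
\langle a,u\rangle\text{ has second moment at most }\|a\|^2\text{ and density at most }\sqrt2B/\|a\|.\tag{A.4}
$$

From now on, let $J=\{3,\dots,n\}$ and $\mathcal I=\{1,2,n+1,n+2\}$. For $0\le k\le n+2$, put $K_k=\{1,\dots,n\}\setminus\{k\}$. By (A.3), for $k\in\mathcal I$,
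$$
E\left[\frac1{v_{K_k}(x_k)}-\frac1{v_J(x_k)}\right]\le\frac p{n-1}-\frac p{n+1}\le\frac2n.\tag{A.5}
$$

**Lemma A.1.** *Let $S_k^K=S(z_k;(z_j)_{j\in K})$ be a real-valued score that is symmetric in $(z_j)_{j\in K}$. Put $S_k=S_k^{K_k}$. For measurable $\psi:\mathbb R^2\to\{0,1\}$, let*
$$
Z=\frac1n\sum_{i=1}^n\psi(S_i,S_0)-E[\psi(S_{n+1},S_0)\mid T_n,z_0].
$$
*Then*
$$
EZ^2\le\frac1n+\sum_{k\in\mathcal I}P\big(\psi(S_k,S_0)\ne\psi(S_k^J,S_0^J)\big).
$$

*Proof.* Write $\psi_k=\psi(S_k,S_0)$. Given $(T_n,z_0)$, the variables $\psi_{n+1}$ and $\psi_{n+2}$ are i.i.d. By this and symmetry,
$$
EZ^2=\frac1{n^2}\sum_{i,j\le n}E[(\psi_i-\psi_{n+1})(\psi_j-\psi_{n+2})]
\le\frac1n+\big|E[(\psi_1-\psi_{n+1})(\psi_2-\psi_{n+2})]\big|.
$$
Replacing each $\psi_k$ by $\psi(S_k^J,S_0^J)$ changes the last expectation by at most the stated sum. The four replacements are i.i.d. given $z_0$ and $(z_j)_{j\in J}$, so the new expectation is zero. ∎

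For residuals, we abbreviate $R_k=R_k^{K_k}$, $r_k=R_k^J$ and $s_k^2=v_J(x_k)$. Thus $R_i=\hat u_i$ for $1\le i\le n$.

### A.2. Proof of Proposition 1

Let $h_i=x_i'A_N^{-1}x_i$. Let $E_i$ denote integration over $x_i$ alone, and put
$$
\bar h_i=E_ih_i,\qquad Y=\sum_{i=1}^N(h_i-\bar h_i),\qquad\gamma=1-p/N.
$$
Write $v^{[i]}$ for $v_N$ computed without $x_i$. Then $v^{[i]}\ge v_N$.

*Step 1: $EY^2\le2p$.* The operators $Q_i=\mathrm{Id}-E_i$ are commuting orthogonal projections in $L^2$, and $Y=\sum_iQ_ih_i$. Each diagonal term of $EY^2$ is at most $Eh_i^2\le p/N$.

For $i\ne j$, let $h_i^{[j]}$ be the leverage of $x_i$ in the sample without $x_j$. Then $Q_jh_i^{[j]}=0$ and $0\le h_i^{[j]}-h_i\le1$. By the Cauchy–Schwarz inequality and symmetry,
$$
\begin{aligned}
E[Q_ih_i\cdot Q_jh_j]&=E\big[Q_iQ_j(h_i-h_i^{[j]})\cdot Q_iQ_j(h_j-h_j^{[i]})\big]\\
&\le E(h_i^{[j]}-h_i)^2\le E(h_i^{[j]}-h_i)=\frac p{N(N-1)}.
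\end{aligned}
$$
Summing gives the claim.

*Step 2: $\bar h_1$ stays away from one.* Let $\varphi=E_0[1-1/v_N]$. By (A.2), $\bar h_i=E_0[1-1/v^{[i]}]\ge\varphi$ for every $i$. Averaging over $i$ gives $\varphi\le(p-Y)/N$, and therefore
$$
1-\bar h_1\ge\gamma-|Y|/N-(\bar h_1-\varphi).
$$
By (A.3), $E(\bar h_1-\varphi)=p/(N(N+1))\le1/N$. The inequalities of Chebyshev and Markov yield
$$
P(1-\bar h_1<\gamma/2)\le\frac{32p}{\gamma^2N^2}+\frac4{\gamma N}\le\frac{36}{\gamma^2N}.\tag{A.6}
$$

*Step 3: a covariance identity.* Put $g=\min(\log v_N,\Lambda+1)$ and $g_i=\min(\log v^{[i]},\Lambda+1)\ge g$. Since $g_i$ does not depend on $x_i$, we have $E[g_i(h_i-\bar h_i)]=0$. It follows that
$$
\sum_iE[(g_i-g)(1-\bar h_i)]=\sum_iE[(g_i-g)(1-h_i)]-E[gY].\tag{A.7}
$$
By the Sherman–Morrison formula,
$$
g_i-g\le\frac{v^{[i]}-v_N}{v_N}=\frac{(x_0'A_N^{-1}x_i)^2}{(1-h_i)v_N}.
$$
Moreover, $\sum_i(x_0'A_N^{-1}x_i)^2=v_N-1$. So the sum on the right of (A.7) is at most one. Since $EY=0$ and $0\le g\le\Lambda+1$, Step 1 gives $|E[gY]|\le(\Lambda+1)\sqrt{2p}/2$. Hence
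$$
E[(g_1-g)(1-\bar h_1)]\le\frac{2+(\Lambda+1)\sqrt{2p}}{2N}.
$$

On the event $\{\log v_N\le\Lambda\}$, we have
$$
g_1-g\ge\min\big(1,\log(v^{[1]}/v_N)\big)\ge1-v_N/v^{[1]}.
$$
Combining the last two displays with (A.6), we obtain
$$
\rho_N\le P(\log v_N>\Lambda)+\frac{36}{\gamma^2N}+\frac{2+(\Lambda+1)\sqrt{2p}}{\gamma N}.
$$
This implies the assertion. ∎

### A.3. Proof of Theorem 1

The constant $C_B$ may change from line to line. Put
$$
\delta=P(|x_0'(\hat\beta-\beta)|>L)+\frac{\sqrt n\log L}{n-p},\qquad \nu=E\left[1-\frac{v_n}{v_{n-2}}\right].
$$
We may assume $\delta\le1$.

*Step 1: $\nu\le C_B\delta$.* The estimation error equals $\langle a,u\rangle$ with $\|a\|^2=v_n-1$. By (A.4), if $v_n>1+32B^2L^2$, then its absolute value exceeds $L$ with conditional probability at least $1/2$. Thus $P(\log v_n>\Lambda)\le2\delta$ for $\Lambda=\log(1+32B^2L^2)$. Proposition 1 gives $\rho_n\le C_B\delta$.

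By Markov's inequality,
$$
P(\log v_{n-1}>\Lambda+1)\le2\delta+P(v_n/v_{n-1}<1/e)\le2\delta+2\rho_n .
$$
Since $n-1-p\ge(n-p)/2$, a second application of Proposition 1 gives $\rho_{n-1}\le C_B\delta$. Finally, $\rho_{n-1}\le\nu\le\rho_n+\rho_{n-1}$.

*Step 2: the order of two residuals is stable.* By (A.1) and (A.4), for $k\in\mathcal I\cup\{0\}$ and $\varepsilon>0$,
$$
P(|R_k-r_k|>\varepsilon s_k)\le\nu/\varepsilon^2 .
$$
For $k\in\mathcal I$, let $c=x_k'A_J^{-1}x_0/(s_ks_0)$. By (A.2), $Ec^2=\rho_{n-1}\le\nu$. If $|c|\le1/2$, then
$$
\|a_k^J-a_0^J\|^2=s_k^2+s_0^2-2cs_ks_0\ge(s_k+s_0)^2/4.
$$
Using (A.4) again,
$$
P\big(|r_k-r_0|\le\varepsilon(s_k+s_0)\big)\le4\nu+4\sqrt2B\varepsilon.
$$
If the indicators $1\{R_k\le R_0\}$ and $1\{r_k\le r_0\}$ differ, then $|r_k-r_0|\le|R_k-r_k|+|R_0-r_0|$. Taking $\varepsilon=\nu^{1/3}$, we see that they differ with probability at most $C_B\nu^{1/3}$.

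*Step 3.* Lemma A.1 with $\psi(a,b)=1\{a\le b\}$ now gives
$$
E\int(\hat F_n-\tilde F_n)^2\,d\tilde F_n\le\frac1n+C_B\nu^{1/3}\le C_B\delta^{1/3}.
$$
Suppose that $\hat F_n(t)-\tilde F_n(t)=b>0$ for some $t$. Since $\hat F_n$ is monotone and $\tilde F_n$ is continuous, the part of the integral to the right of $t$ is at least $\int_0^b(b-s)^2ds=b^3/3$. Negative differences are treated in the same way to the left of $t$. So the integral is at least $\|\hat F_n-\tilde F_n\|_\infty^3/3$, and Jensen's inequality completes the proof. ∎

### A.4. Proof of Theorem 2

Under (2), there are $L_n\ge2$ with $\log L_n=o(\sqrt n)$ and $P(|x_0'(\hat\beta-\beta)|>L_n)\to0$. The first claims follow from Theorem 1 and (1).

Now assume (D2). By (A.4), it suffices to show that $\log v_n=o_P(\sqrt n)$. Since $v_n$ is invariant under invertible linear maps of the features, we may take $Ex_0x_0'=I_p$. Fix $\kappa'$ with $\kappa/(1-\varepsilon)<\kappa'<1$, and let $n_0=\lceil\kappa'n\rceil$.

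Inspect $x_1,\dots,x_{n_0}$ in turn. Select a vector if its distance from the span of those already selected exceeds $t_n$. As long as fewer than $p$ have been selected, (D2) shows that the next vector is selected with conditional probability at least $1-\varepsilon$. So the event $\mathcal E$ that $p$ vectors are selected has probability tending to one. On $\mathcal E$, we have $\det A_{n_0}\ge t_n^{2p}$.

Also, $\det A_{m+1}=(1+x_{m+1}'A_m^{-1}x_{m+1})\det A_m$ and $\det A_n\le(\operatorname{tr}A_n/p)^p$. Therefore, on $\mathcal E$,
$$
\sum_{m=n_0}^{n-1}\log(1+x_{m+1}'A_m^{-1}x_{m+1})\le p\log(1+\operatorname{tr}A_n/p)+2p\log(1/t_n).
$$
Multiply by $1_{\mathcal E}$ and take expectations. The $m$-th term on the left becomes $E[1_{\mathcal E}\log v_m]\ge E[1_{\mathcal E}\log v_n]$. By Jensen's inequality,
$$
E[1_{\mathcal E}\log v_n]\le\frac p{n-n_0}\log\frac{1+n}{t_n^2}=o(\sqrt n).\qquad∎
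$$

### A.5. Proof of Theorem 3

We identify distribution functions with their measures.

*Step 1: bounded intervals.* Fix an interval $I$ of finite length $|I|$, and let $k\in\mathcal I$ and $M\ge1$. On $\{v_{K_k}(x_k)>M\}$, both $R_k$ and $r_k$ have conditional density at most $\sqrt2B/\sqrt M$. On the complement,
$$
1-\frac{v_{K_k}(x_k)}{v_J(x_k)}\le M\left(\frac1{v_{K_k}(x_k)}-\frac1{v_J(x_k)}\right).
$$
If exactly one of $R_k$ and $r_k$ lies in $I$, then $|R_k-r_k|>\varepsilon s_k$, or $r_k$ is within $\varepsilon s_k$ of an endpoint. By (A.1), (A.4) and (A.5),
$$
P\big(1_I(R_k)\ne1_I(r_k)\big)\le\frac{2\sqrt2B|I|}{\sqrt M}+\frac{2M}{n\varepsilon^2}+4\sqrt2B\varepsilon.
$$
This tends to zero for $M=\sqrt n$ and $\varepsilon=n^{-1/6}$. Lemma A.1 with $\psi(a,b)=1_I(a)$ gives $\hat F_n(I)-\tilde F_n(I)=o_P(1)$. Since $\tilde F_n$ is $B$-Lipschitz, approximation on a finite grid yields, for every fixed $L$,
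$$
\sup_{\text{intervals }I\subseteq[-L,L]}|\hat F_n(I)-\tilde F_n(I)|=o_P(1).\tag{A.8}
$$

*Step 2: tightness of the endpoints.* Let $h_i=x_i'A_n^{-1}x_i$ and fix $\mu\in(0,1)$. Call $i$ *regular* if $1-h_i\ge\mu$. There are at most $p/(1-\mu)$ irregular indices. For regular $i$, (A.2) and (A.4) bound the conditional second moment of $\hat u_i$ by $1/\mu$. Hence
$$
N_L=\frac1n\#\{i\text{ regular}:|\hat u_i|>L\}\quad\text{satisfies}\quad EN_L\le\frac1{\mu L^2}.\tag{A.9}
$$
The fraction of residuals outside $[-L,L]$ is at most $p/(n(1-\mu))+N_L$. Taking $\mu$ small, we obtain $\hat r_{1-\alpha}=O_P(1)$ if $\kappa<\alpha$. Likewise, $\hat q_{\alpha/2}$ and $\hat q_{1-\alpha/2}$ are $O_P(1)$ if $\kappa<\alpha/2$.

In either case, the open interval between the endpoints has $\hat F_n$-mass at most $1-\alpha$, and the closed interval has mass at least $1-\alpha$. Parts 1 and 2 now follow from (A.8).

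*Step 3: balance of signs.* Let the errors be Gaussian. Write $X$ for the design matrix and $\Pi=I_n-XA_n^{-1}X'$, so that $\hat u_i=(\Pi u)_i/\Pi_{ii}$. By the Woodbury identity, the upper left $2\times2$ block of $\Pi$ is the inverse of
$$
\big(1\{k=l\}+x_k'A_J^{-1}x_l\big)_{k,l=1,2}.
$$
The latter is the conditional covariance matrix of $(r_1,r_2)$. Inverting a $2\times2$ covariance matrix reverses the sign of its correlation. Thus, given $X$, the pairs $(\hat u_1,\hat u_2)$ and $(r_1,r_2)$ have opposite correlations.

For centered jointly Gaussian variables with correlation $c$, the expected product of the signs is $(2/\pi)\arcsin c$. Consequently,
$$
E[\operatorname{sgn}\hat u_1\operatorname{sgn}\hat u_2]=-E[\operatorname{sgn}r_1\operatorname{sgn}r_2]=-E\big(1-2\tilde F_{n-2}(0)\big)^2 .
$$
This gives the exact identity
$$
E\big(1-2\hat F_n(0)\big)^2+\Big(1-\frac1n\Big)E\big(1-2\tilde F_{n-2}(0)\big)^2=\frac1n.\tag{A.10}
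$$
Apply it with sample sizes $n$ and $n+2$, under the same distribution $P_n$. Both $\hat F_n(0)$ and $\tilde F_n(0)$ then tend to $1/2$ in probability. By (A.8), for every $L$,
$$
\sup_{|t|\le L}|\hat F_n(t)-\tilde F_n(t)|=o_P(1).\tag{A.11}
$$

Since $|(2/\pi)\arcsin c|\le|c|$ and $\sum_{i,j}\Pi_{ij}^2\le n$, we also have
$$
E\Big[\Big(\sum_{i\text{ regular}}\operatorname{sgn}\hat u_i\Big)^2\,\Big|\,X\Big]\le\frac1\mu\sum_{i,j}|\Pi_{ij}|\le\frac{n^{3/2}}\mu.
$$
Together with (A.10), this shows that the signs of the irregular residuals sum to $o_P(n)$. The fraction of all residuals above $L$ is therefore at most
$$
\frac\kappa{2(1-\mu)}+N_L+o_P(1),
$$
and the same bound holds for the fraction below $-L$. Choose $\mu$ with $\kappa/(1-\mu)<\alpha$. By (A.9), both quantiles are $O_P(1)$, and (A.11) proves part 3. ∎

### A.6. Proof of Theorem 4

Take $n$ large. We will use the following crude bound. Suppose that $G$ has at most $p$ independent centered Gaussian rows in $\mathbb R^p$, each with covariance at least $d^2I_p$. Then
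$$
P\big(\|(GG')^{-1}\|>n^5/d^2\big)\le1/n.\tag{A.12}
$$
Indeed, $\operatorname{tr}(GG')^{-1}$ is the sum of the inverse squared distances of the rows from the span of the remaining rows. Each distance is below $d/n^2$ with probability at most $n^{-2}$.

**Lemma A.2.** *Let $N\in\{n-1,n\}$ and $1\le k\le w/2+1$. Let $G_1$ and $G_2$ be independent standard Gaussian matrices with $p$ columns, and with $p-k$ and $\ell=N-p+k$ rows respectively. Put $A=G_1'G_1+DG_2'G_2D$. Then, uniformly in $k$,*
$$
\lambda_{\min}(A)=O_P(d_k^2),\qquad\operatorname{tr}A^{-1}=O_P(d_k^{-2}).
$$

*Proof.* Let $b$ be a unit vector in $\ker G_1$ whose first $k-1$ coordinates vanish. Up to sign, it is unique and uniformly distributed on the sphere in the remaining coordinates. Hence
$$
E\lambda_{\min}(A)\le E\,b'Ab=\frac\ell{p-k+1}\sum_{j\ge k}d_j^2\le\frac n{p-k+1}\Big(\frac43+p\,4^{k-w}\Big)d_k^2=O(d_k^2).
$$

For the trace, let the columns of the $p\times k$ matrix $\Gamma$ be a basis of $\ker G_1$. Define
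$$
W=\Gamma'DG_2'G_2D\Gamma,\qquad V_2=G_2D\Gamma W^{-1}\Gamma',\qquad V_1=(G_1G_1')^{-1}G_1(I_p-DG_2'V_2).
$$
Then $\Gamma'(I_p-DG_2'V_2)=0$, so that $G_1'V_1+DG_2'V_2=I_p$. Among all pairs solving this equation, the minimum of $\|V_1\|_F^2+\|V_2\|_F^2$ is $\operatorname{tr}A^{-1}$. Therefore
$$
\operatorname{tr}A^{-1}\le\|V_2\|_F^2+2\|(G_1G_1')^{-1}\|\big(p+\|D\|^2\|G_2\|^2\|V_2\|_F^2\big).
$$
We have $\|D\|\le2^{-w}$ and $\|G_2\|=O_P(n)$. By (A.12), the right side is $(1+o_P(1))\|V_2\|_F^2+O_P(n^6)$. Since $n^6=o(d_k^{-2})$, it remains to bound $\|V_2\|_F^2=\operatorname{tr}(W^{-1}\Gamma'\Gamma)$.

The matrix $V_2$ does not depend on the choice of basis, and $\ker G_1$ is a uniformly distributed subspace. To find the law of $V_2$, we may thus take $\Gamma$ standard Gaussian and independent of $G_2$. Given $\Gamma$, the matrix $W$ is Wishart with $\ell$ degrees of freedom and scale $\Gamma'D^2\Gamma$. The formula for the mean of an inverse Wishart matrix gives
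$$
E[\|V_2\|_F^2\mid\Gamma]\le\frac{\|\Gamma\|^2}{N-p-1}\operatorname{tr}(\Gamma'D^2\Gamma)^{-1}.
$$
The first factor is $O_P(1)$, because $E\|\Gamma\|\le\sqrt p+\sqrt k$. Keeping only the first $k$ rows of $\Gamma$, we obtain
$$
\operatorname{tr}(\Gamma'D^2\Gamma)^{-1}\le\sum_{j\le k}d_j^{-2}\xi_j^{-2}.
$$
Here $\xi_j$ is the distance of row $j$ from the span of the other $k-1$ retained rows, and is distributed as $|N(0,1)|$. By subadditivity, the fourth root of this sum has mean at most
$$
E[\xi_1^{-1/2}]\sum_{j\le k}d_j^{-1/2}=O(d_k^{-1/2}).
$$
Markov's inequality completes the proof. ∎

*Proof of part 1.* Condition on the mixture labels of the training points. Applying (A.12) to the first $p$ rows gives $\operatorname{tr}A_n^{-1}\le n^616^w$ with probability at least $1-1/n$. Since $Ex_0x_0'\preceq I_p$, the estimation error is $O_P(n^34^w)$. Finally, $n^34^w\le n^3e^{(\log2)\lambda\sqrt n}=o(e^{\lambda\sqrt n})$.

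*Setup for parts 2 and 3.* Let $p-k$ be the number of training points from the first component. This number is binomial with mean $p$. By the central limit theorem,
$$
P(1\le k\le w/2)\to\Phi\Big(\frac\lambda{4\sqrt{\kappa(1-\kappa)}}\Big)-\frac12>0.\tag{A.13}
$$
Condition on any label vector with $1\le k\le w/2$. All bounds below are uniform over these vectors. Put $\tau=1/d_k\ge1$ and $\Delta=\hat\beta-\beta$.

Let $\mathcal G$ be the $\sigma$-field generated by $X$ and the ordinary residuals. Given $\mathcal G$, we have $\Delta\sim N(0,A_n^{-1})$. Projecting on a leading eigenvector of $A_n^{-1}$ shows that, for all $M,b>0$,
$$
P(\|\Delta\|\ge b\tau\mid\mathcal G)\ge2\Phi(-bM)\qquad\text{on }\{\lambda_{\min}(A_n)\le M^2/\tau^2\}.\tag{A.14}
$$

*Proof of part 2.* Put $Z_i=|\hat u_i|+|x_0'(\hat\beta^{[i]}-\hat\beta)|$, and let $Z^*$ be the $\lceil\alpha n/4\rceil$-th largest of the $Z_i$. Each of the three intervals is contained in $x_0'\hat\beta\pm Z^*$. Since $\hat\beta-\hat\beta^{[i]}=A_n^{-1}x_i\hat u_i$, the variable $Z^*$ depends only on $x_0$ and $\mathcal G$.

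Deleting one observation replaces $k$ by $k$ or $k+1$, and $d_{k+1}=d_k/2$. By Lemma A.2, both $\|\hat\beta^{[i]}-\beta\|$ and $\|\Delta\|$ are $O_P(\tau)$. The vectors $x_i$ and $x_0$ are independent of $\hat\beta^{[i]}$, and $x_0$ is independent of $\Delta$. Both have second-moment matrices at most $I_p$. Thus $Z_i=O_P(\tau)$, uniformly in $i$. By Markov's inequality,
$$
P(Z^*>M\tau)\le\frac4\alpha\max_iP(Z_i>M\tau),
$$
so $Z^*=O_P(\tau)$.

By Markov's inequality and Lemma A.2, we can now choose a constant $M$ such that the $\mathcal G$-measurable event
$$
\big\{P(Z^*>M\tau\mid\mathcal G)\le\varepsilon/3,\ \ \lambda_{\min}(A_n)\le M^2/\tau^2\big\}
$$
has probability at least $1/2$. Given $T_n$, a test point from the first component has prediction error $N(0,1+\|\Delta\|^2)$. On the displayed event, therefore,
$$
\operatorname{cov}(PI)\le\frac\varepsilon3+(1-\kappa_n)+\frac{M\tau}{\|\Delta\|}.
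$$
By (A.14), the last term is at most $\varepsilon/3$ with conditional probability at least $2\Phi(-3M^2/\varepsilon)$. Together with (A.13), this proves part 2.

*Proof of part 3.* We have $1-\tilde F_n(t)=\Psi(t,\Delta)$, where
$$
\Psi(t,\Delta)=\kappa_n\Phi\Big(\frac{-t}{\sqrt{1+\|\Delta\|^2}}\Big)+(1-\kappa_n)\Phi\Big(\frac{-t}{\sqrt{1+\|D\Delta\|^2}}\Big).
$$
Fix $n$ and give $\beta$ the prior $N(0,rI_p)$. The posterior law of $\Delta$ is Gaussian with mean $(rA_n+I_p)^{-1}\hat\beta$ and covariance $(A_n+I_p/r)^{-1}$. As $r\to\infty$, we have $\hat\beta=O_P(\sqrt r)$. The total variation distance between this posterior and $N(0,A_n^{-1})$ thus tends to zero in probability. Since the loss is bounded, the minimax risk is at least
$$
E\Big[\inf_t\int|\Psi(t,\Delta)-\alpha/2|\;N(0,A_n^{-1})(d\Delta)\Big],\tag{A.15}
$$
where the outer expectation is over the unconditional law of $X$.

By (A.13) and Lemma A.2, there is a constant $M\ge1$ such that the event
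$$
\big\{1\le k\le w/2,\ \ \operatorname{tr}A_n^{-1}\le M^2\tau^2,\ \ \lambda_{\min}(A_n)\le M^2/\tau^2\big\}
$$
has probability bounded away from zero. Work on this event, and choose $M_1>0$ with $\Phi(-M_1/(2M))=\alpha/4$.

If $t\ge M_1\tau$, then with probability at least $1/2$ we have $1+\|\Delta\|^2\le4M^2\tau^2$. In that case $\Psi(t,\Delta)\le\alpha/4$, because $\|D\Delta\|\le\|\Delta\|$.

If $t<M_1\tau$, then
$$
\Psi(t,\Delta)\ge\kappa_n\Phi\big(-M_1\tau/\|\Delta\|\big)\ge\frac{\kappa_n}2-\frac{M_1\tau}{\|\Delta\|}.
$$
By (A.14), for large $n$ this is at least $\alpha/2+(\kappa-\alpha)/4$ with probability at least $2\Phi(-8MM_1/(\kappa-\alpha))$.

In both cases, the integral in (A.15) is at least a positive constant that depends on neither $t$ nor $n$. ∎

### A.7. Proof of Proposition 2

Use the score $S_k^K=|R_k^K|/v_K(x_k)$. By (A.2), $S_1,\dots,S_n$ are the absolute ordinary residuals. Let $\hat H$ be their empirical distribution function, and let $\tilde H(t)=P(S_0\le t\mid T_n)$, which is continuous. The conditional coverage equals $\tilde H(\hat e)$.

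By (A.1), the coefficient vector of $R_k^K/v_K(x_k)-R_k^J/v_J(x_k)$ has squared norm $1/v_K(x_k)-1/v_J(x_k)$. So (A.4) and (A.5) give $E(S_k-S_k^J)^2\le2/n$ for $k\in\mathcal I$. For $0<\varepsilon<t/2$, split according to whether $v_J(x_k)>M$ and use (A.4):
$$
P(|S_k^J-t|\le\varepsilon)\le\frac4{Mt^2}+4\sqrt{2M}\,B\varepsilon.
$$
Lemma A.1 now yields $\hat H(t)-\tilde H(t)=o_P(1)$ for every $t>0$.

Given $T_n$ and $x_0$, the score $S_0$ has density at most $2Bv_n$. On $[t_0,\infty)$ with $t_0>0$, the function $\tilde H$ is thus the sum of a $2BM$-Lipschitz function and a non-decreasing function. The total increase of the latter is $P(v_n>M,\,S_0>t_0\mid T_n)$, whose mean is at most $1/(Mt_0^2)$. Taking $M$ large and then a fine grid shows that $\hat H-\tilde H\to0$ in probability, uniformly on compact subsets of $(0,\infty)$.

Finally, $\hat e=O_P(1)$, because $ES_i^2\le1$. Choose $\mu$ with $1-\kappa/(1-\mu)>\alpha$. The fraction of regular indices eventually exceeds $\alpha$ by a fixed margin. For these indices, $P(S_i\le t\mid X)\le2\sqrt2Bt/\sqrt\mu$ by (A.4). Markov's inequality gives $1/\hat e=O_P(1)$. Hence $\tilde H(\hat e)\to1-\alpha$ in probability. ∎
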